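# Tight Bounds at Every Budget for Linear Best Arm Identification: Efficient to Attain, NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification with a *fixed budget* $T$ in linear bandits of dimension $d$ with $K$ candidates. Let $\rho(\theta)$ be the fixed confidence complexity of the problem $\theta$. For every arm set and every finite $T$, we determine up to a universal constant the smallest number $\pi_T$ such that some strategy errs with probability at most
$$K\exp\Big(-\frac{T}{\pi_T\,\rho(\theta)}\Big)$$
on all problems $\theta$. A single polynomial time strategy attains this optimum, up to a universal constant, on every arm set and at every budget. Nevertheless, $\pi_T$ is NP-hard to approximate within a factor $d^{1-\varepsilon}$. The arm-set-dependent complexity of the fixed budget setting therefore has no efficiently computable formula, unless P = NP. More generally, we determine up to a universal constant the budget needed to meet any finite list of error requirements on convex sets of problems, provided that the tolerances sum to at most $1/8$.

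**Keywords:** Linear Bandits, Best Arm Identification, Fixed Budget, Lower Bounds, Hardness of Approximation.

## 1. Introduction

In a linear bandit, each arm is a known vector $x\in\mathbb R^d$, and pulling it returns a noisy observation of $\langle x,\theta\rangle$ for an unknown $\theta$. In the *fixed budget* setting, the learner makes $T$ adaptive pulls and then names the candidate that it believes to have the highest mean.

In the *fixed confidence* setting, the learner decides when to stop, and the difficulty is known for every arm set. For small $\delta$, an error probability $\delta$ costs of order $\rho(\theta)\log(1/\delta)$ pulls, where $\rho(\theta)$ is the value of a convex design problem. With a fixed budget, the corresponding error $\exp(-T/\rho(\theta))$ cannot be reached on all problems at once. For independent arms, the exponent loses a factor $\log K$ (Carpentier and Locatelli, 2016).

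For general arm sets, the size of this loss has remained open. Known strategies lose a factor $\log T$, or factors involving Gaussian widths. Maynard-Zhang et al. (2026, Section 7) observe that the only available lower bound is a worst case reduction to independent arms. They ask for a complexity that depends on the arm set, and suggest building it from the pairs of adjacent arms.

We answer this question. Let $\pi_T$ be the best factor achievable at budget $T$, as in the abstract.

- We identify a covering quantity $\kappa(\cdot)$ of the arm set such that $\pi_T$ is of order $1+\kappa(T/\log K)$. The constants are universal, and there is no condition on $T$.
- We give a polynomial time strategy that attains this order without knowing $\kappa$.
- We prove that $\pi_T$ is NP-hard to approximate within $d^{1-\varepsilon}$. The same holds for the minimax budget under a minimum gap assumption, even when that budget is polynomial in $d$.

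The dependence on $T$ matters. On some arm sets, $\pi_T$ is $O(\log d)$ at all polynomial budgets and of order $d$ at exponential ones. An analysis of error exponents as $T\to\infty$ sees only the second value.

Section 2 defines the setting and Section 3 reviews earlier work. Section 4 states the results. Section 5 proves the matching bounds, and Section 6 constructs the hard arm sets.

## 2. Setting

**Learning setting.** We use the transductive model of Fiez et al. (2019). The learner knows a set $\mathcal X$ of $n$ arms spanning $\mathbb R^d$, and a set $\mathcal Z\subset\mathbb R^d$ of $K\ge2$ candidates. The usual linear bandit is the case $\mathcal X=\mathcal Z$. The unknown parameter lies in
$$B=\{\theta\in\mathbb R^d:\ |\langle x,\theta\rangle|\le1\text{ for all }x\in\mathcal X\}.$$
At each time $t\le T$, the learner chooses $X_t\in\mathcal X$, possibly at random. It observes $Y_t=\langle X_t,\theta\rangle+\xi_t$, where the $\xi_t$ are independent standard Gaussian variables. It finally returns $\hat z_T\in\mathcal Z$. Our upper bounds use only that the noise is conditionally 1-sub-Gaussian.

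**Objective.** For $\theta\in B$, let $z_\theta$ maximize $\langle z,\theta\rangle$ over $\mathcal Z$, with ties broken in a fixed order. Let $\Theta\subset B$ be the set where the maximizer is unique. The learner wants $\mathbb P_\theta(\hat z_T\ne z_\theta)$ to be small for $\theta\in\Theta$.

We call a strategy *efficient*, or polynomial time, if it uses a number of elementary real operations and convex quadratic programs that is polynomial in $T$ and in the size of the input.

**Problem dependent complexity.** An *allocation* is a vector $\lambda\in[0,\infty)^{\mathcal X}$. Its *mass* is $\|\lambda\|_1$, and a *design* is an allocation of mass one. We write
$$A_\lambda=\sum_x\lambda_x xx^\top,\qquad \|v\|_\lambda^2=v^\top A_\lambda v,\qquad |y|_\lambda=\sup\{\langle y,v\rangle:\|v\|_\lambda\le1\}.$$
Thus $|y|_\lambda^2=y^\top A_\lambda^{-1}y$ when $A_\lambda$ is invertible. For $y\neq0$, the function $|y|_\lambda^{-2}=\inf\{\|v\|_\lambda^2:\langle y,v\rangle=1\}$ is concave and upper semicontinuous in $\lambda$. Hence $|y|_\lambda$ is convex and lower semicontinuous in $\lambda$, and the minima over designs below are attained.

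The complexity of $\theta\in\Theta$ is
$$\rho(\theta)=\min_{\lambda\text{ design}}\ \max_{z\ne z_\theta}\frac{|z_\theta-z|_\lambda^2}{\langle z_\theta-z,\theta\rangle^2}.$$
A minimizing design $\lambda_\theta$ satisfies
$$|z_\theta-z|_{\lambda_\theta}\le\sqrt{\rho(\theta)}\,\langle z_\theta-z,\theta\rangle\qquad\text{for all }z\in\mathcal Z.\tag{1}$$
Since $\|\theta\|_\lambda\le1$ for every design, we have $\rho(\theta)\ge1$.

**Price of a fixed budget.** We define $\pi_T$ as the infimum of the numbers $c\ge1$ for which some strategy with budget $T$ satisfies
$$\mathbb P_\theta(\hat z_T\ne z_\theta)\le K\exp\Big(-\frac{T}{c\,\rho(\theta)}\Big)\qquad\text{for all }\theta\in\Theta.\tag{2}$$
The strategy may be tailored to $\mathcal X$, $\mathcal Z$ and $T$, and need not be efficient. Replacing the factor $K$ by $K^p$, for $p\ge 1$, changes $\pi_T$ by at most a factor $p$, because $\min(1,K^pe^{-u})\le Ke^{-u/p}$.

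## 3. Literature review

**Fixed confidence setting.** The complexity $\rho$ comes from Soare et al. (2014) and Fiez et al. (2019).

- *Lower bound:* a strategy with error at most $\delta$ on all problems needs of order $\rho(\theta)\log(1/\delta)$ pulls in expectation.
- *Upper bound:* this is attained as $\delta\to0$, see e.g. Jedra and Proutiere (2020).

**Fixed budget setting.** For independent arms and large $T$, the price is of order $\log K$. The upper bound is due to Audibert et al. (2010) and the lower bound to Carpentier and Locatelli (2016). For linear bandits, the following results are known.

- *Upper bounds:* Katz-Samuels et al. (2020) obtain an exponent of order $T/((\rho+\gamma^*)\log\gamma(\mathcal Z))$, under a separation assumption on the candidates. Here $\gamma^*$ and $\gamma(\mathcal Z)$ are squared Gaussian widths. Their prefactor is $O(\log\gamma(\mathcal Z))$, so their bound can be better than (2) at moderate confidence. Balagopalan et al. (2026) turn fixed confidence strategies into fixed budget ones, losing a factor of order $\log T$ in the exponent.
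- *Lower bound:* Yang and Tan (2022) give matching bounds in terms of the gaps of the $d$ best arms. Their lower bound is a worst case over arm sets, and is realized by independent arms.

**General error exponents.** Komiyama et al. (2022) and Degenne (2023) bound the error exponent as $T\to\infty$ by a game in which the learner chooses its design after seeing a reference problem. The closest work to ours is Komiyama et al. (2025). For independent arms, they show that the value of this game is asymptotically achievable within a factor two. They also give an explicit tracking strategy for the sum of inverse squared gaps, and point to non-convexity as the obstacle to computing allocations in general. Our quantities $\kappa$ and $V$ are finite budget versions of this game. We prove that they are tight at every budget, with no term depending on the dimension, and that the strategy never has to solve the whole game.

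**Techniques.** Our lower bounds use the argument of Carpentier and Locatelli (2016): one allocation, made under a reference problem, has to serve alternatives of many different complexities.

Our strategy combines several known tools. It tests convex sets through their closest points, as in Goldenshluger et al. (2015). It chooses forecasts against which a weighted family of tests cannot gain, as in defensive forecasting (Vovk et al., 2005). It finds these forecasts by online gradient steps (Zinkevich, 2003), which solve an expected variational inequality in the sense of Zhang et al. (2025). Guarantees that scale with the logarithm of the number of decisions or convex classes also appear in exploration by optimization (Lattimore and György, 2021; Foster et al., 2022; Chen and Rakhlin, 2025). Here each class needs its own exponentially small error, and only a constant factor may be lost.

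## 4. Main results

We first state the results for best arm identification, and then a general form that allows any convex structure.

### 4.1 First formulation: the price at every budget

We say that an allocation $\lambda$ *separates* $\theta\in\Theta$ from $\mu\in B$ if
$$\rho(\theta)\,\|\theta-\mu\|_\lambda^2\ge1.$$
For $a>0$, we define
$$\kappa(a)=\sup_{\mu\in B}\ \min\Big\{\|\lambda\|_1:\ \lambda\text{ separates from }\mu\text{ every }\theta\in\Theta\text{ with }\rho(\theta)\le a\text{ and }z_\theta\ne z_\mu\Big\}.$$
This nondecreasing function depends only on $\mathcal X$ and $\mathcal Z$.

**Theorem 1.** *For all $\mathcal X$, $\mathcal Z$ and $T\ge1$, the number $\bar\kappa=1+\kappa(T/\log K)$ satisfies*
$$\frac{\bar\kappa}{70}\le\pi_T\le10^5\,\bar\kappa .$$
*Moreover, an efficient strategy whose only inputs are $\mathcal X$, $\mathcal Z$ and $T$ satisfies (2) with $c=10^5\bar\kappa$.*

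So whatever guarantee of the form (2) any strategy has, ours has the same guarantee up to a universal constant in the exponent. The worst case over arm sets is explicit.

**Corollary 2.** *For all $d\ge2$ and $T\ge1$, up to universal constant factors,*
$$\sup_{\mathcal X=\mathcal Z\subset\mathbb R^d}\pi_T\ \asymp\ \min\Big\{d,\ \log\Big(2+\frac{T}{d\log d}\Big)\Big\}.$$

One may hope to replace $\kappa$ by a simpler expression. The next result limits this hope. Let $T^*(\Delta,\delta)$ be the least budget at which some strategy has error at most $\delta$ on every $\theta\in B$ whose best arm exceeds all other arms by at least $\Delta$. To approximate a quantity $q$ within a factor $f$ means to output a number in $[q,fq]$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Given $\mathcal X=\mathcal Z\subset\mathbb Q^d$, each of the following quantities is NP-hard to approximate within a factor $d^{1-\varepsilon}$:*

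1. *the price $\pi_T$, where $T$ is given in binary;*
2. *the budget $T^*(1/d,\,1/(8K))$, even on instances where it is polynomial in $d$.*

Since $1\le\pi_T=O(d)$, the first statement is nearly optimal. Adjacent pairs of arms can be found by linear programming. So unless P = NP, no convex design problem of polynomial size built on these pairs gives either quantity, even up to logarithmic factors.

### 4.2 General formulation: convex requirements

In this subsection, $\mathcal Z$ may be any finite set of answers. A *specification* is a finite family $(C_h,z_h,\delta_h)_{h\in\mathcal H}$, where $C_h\subseteq B$ is nonempty, closed and convex, $z_h\in\mathcal Z$ and $\delta_h>0$. Several sets may share the same answer. A strategy *meets* the specification if
$$\mathbb P_\theta(\hat z_T\ne z_h)\le\delta_h\qquad\text{for all }h\in\mathcal H\text{ and all }\theta\in C_h.$$
With $\inf\emptyset=\infty$, we set
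$$V=\sup_{\mu\in B}\ \min_{z\in\mathcal Z}\ \inf\Big\{\|\lambda\|_1:\ \|\theta-\mu\|_\lambda^2\ge\log\frac1{\delta_h}\ \text{ whenever }z_h\ne z\text{ and }\theta\in C_h\Big\}.$$

**Theorem 4.** *Assume that $\sum_h\delta_h\le1/8$.*

1. *Every strategy that meets the specification has a budget $T\ge V/3$.*
2. *There is a strategy, which does not use the value of $V$, that meets the specification whenever $T\ge321V$. It is efficient if the $C_h$ are polytopes given by linear inequalities.*

When $\mathcal X$ is the canonical basis, $\theta$ is the vector of means. The theorem then applies to any structured bandit whose problems are grouped into finitely many convex sets.

The sets defining $T^*(\Delta,\delta)$ are polytopes, one for each candidate. For $\delta\le1/(8K)$, an efficient strategy therefore succeeds with a constant multiple of $T^*(\Delta,\delta)$, although this budget is NP-hard to approximate.

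## 5. Proof of the matching bounds

An invertible linear change of coordinates leaves the problem unchanged. In this section we choose coordinates in which the uniform design has matrix $I$. Then
$$\|\theta\|_2\le1\ \text{ on }B,\qquad\|x\|_2\le\sqrt n\ \text{ on }\mathcal X,\qquad A_\lambda\preceq nI\ \text{ for every design }\lambda.\tag{3}$$

### 5.1 Proof of Theorem 4

**Step 1: A change of measure.**

**Lemma 5.** *For every strategy with budget $T$ and every $\mu\in B$, there are an answer $z$ and an allocation $\nu$ of mass $T$ such that, for all $\theta\in B$ and all $z'\ne z$,*
$$\|\theta-\mu\|_\nu^2\ge\log\frac1{4\,\mathbb P_\theta(\hat z_T\ne z')}.$$

*Proof.* Let $\nu_x$ be the expected number of pulls of $x$ under $\mu$, and let $z$ be the most likely output under $\mu$. For $z'\neq z$, the event $E=\{\hat z_T\ne z'\}$ has $\mathbb P_\mu(E)\ge1/2$. The chain rule gives $\mathrm{KL}(\mathbb P_\mu,\mathbb P_\theta)=\|\theta-\mu\|_\nu^2/2$. By data processing, and since the binary entropy is at most $\log2$,
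$$\mathrm{KL}(\mathbb P_\mu,\mathbb P_\theta)\ge\mathbb P_\mu(E)\log\frac1{\mathbb P_\theta(E)}-\log2\ge\frac12\log\frac1{4\,\mathbb P_\theta(E)}.\qquad\blacksquare$$

Since $\delta_h\le1/8$, we have $\log(1/(4\delta_h))\ge\frac13\log(1/\delta_h)$. If the strategy meets the specification, then $3\nu$ is feasible at $\mu$ in the definition of $V$. This proves the first statement.

**Step 2: The strategy.** The strategy is built from labels $(z_h)_{h\in\mathcal H}$, a positive probability vector $q_1$ on $\mathcal H$, and a *response rule*. The rule assigns to each $\mu\in B$, measurably, an answer $z(\mu)$, a design $\lambda(\mu)$, and points $\theta_h(\mu)\in B$ for $h\in\mathcal H$.

Set $\eta=1/40$, $L=4nT^2$ and $\tau=1/(4nT)$. Let $\Pi_B$ be the Euclidean projection on $B$. Round $t$ is as follows.

1. Define
$$F_t(\mu)=A_{\lambda(\mu)}\sum_hq_t(h)\big(\theta_h(\mu)-\mu\big).$$
Compute $\mu^1=0$ and $\mu^{s+1}=\Pi_B(\mu^s+\tau F_t(\mu^s))$ for $s\le L$. This uses no pulls.
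2. For each answer $z$, record the fraction $v_t(z)$ of the indices $s\le L$ with $z(\mu^s)=z$.
3. Draw $s$ uniformly in $\{1,\dots,L\}$ and put $\mu=\mu^s$. Pull $X_t\sim\lambda(\mu)$ and observe $Y_t$.
4. With $u_h=\langle X_t,\theta_h(\mu)-\mu\rangle$, set
$$q_{t+1}(h)\propto q_t(h)e^{\ell_h},\qquad\ell_h=\eta u_h\big(Y_t-\langle X_t,\mu\rangle\big)-\frac\eta4u_h^2 .$$

The output $\hat z_T$ maximizes $\sum_{t\le T}v_t(z)$.

**Step 3: A supermartingale bound.**

**Proposition 6.** *Let $\theta\in B$, $h\in\mathcal H$ and $r\ge0$. Assume that, for all $\mu\in B$,*
$$\|\theta-\mu\|_{\lambda(\mu)}^2-\|\theta-\theta_h(\mu)\|_{\lambda(\mu)}^2\ge r\,\mathbf 1\{z(\mu)\ne z_h\}.\tag{4}$$
*Then*
$$\mathbb P_\theta(\hat z_T\ne z_h)\le\frac2{q_1(h)}\exp\Big(-\frac{rT}{160}\Big).$$

*Proof.* By (3), $\|F_t(\mu)\|_2\le2\sqrt n$. Projections are nonexpansive, so
$$\|\mu^{s+1}-\theta\|_2^2\le\|\mu^s-\theta\|_2^2-2\tau\langle F_t(\mu^s),\theta-\mu^s\rangle+4n\tau^2.$$
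Summing over $s$ gives
$$\frac1L\sum_{s\le L}\langle F_t(\mu^s),\theta-\mu^s\rangle\le\frac1{2\tau L}+2n\tau=\frac1T.\tag{5}$$

Condition on the past, on $\mu$ and on $X_t=x$. Let $m=\langle x,\theta-\mu\rangle$. For $g\in\mathcal H$, put $w=u_g-u_h$. Integrating over the noise gives $\mathbb E\,e^{\ell_g-\ell_h}\le e^{b}$, where
$$b=\eta w\Big(m-\frac{u_g+u_h}4\Big)+\frac{\eta^2w^2}2 .$$
We have $|w|\le2$. The term in parentheses equals
$$\Big\langle x,\ \theta-\frac\mu2-\frac{\theta_g(\mu)}4-\frac{\theta_h(\mu)}4\Big\rangle,$$
which lies in $[-2,2]$. Thus $|b|\le\eta|w|(2+\eta)\le1$, and $e^b\le1+b+b^2$. Moreover,
$$\frac{\eta^2w^2}2+b^2\le5\eta^2w^2\le10\eta^2(u_g^2+u_h^2)=\frac\eta4(u_g^2+u_h^2).$$
It follows that
$$\mathbb E\,e^{\ell_g-\ell_h}\le1+\eta u_gm-\eta u_hm+\frac\eta2u_h^2=1+\eta u_gm-\frac\eta2\big(m^2-(m-u_h)^2\big).$$

We now average over $g\sim q_t$ and $x\sim\lambda(\mu)$. The term $u_gm$ becomes $\langle F_t(\mu),\theta-\mu\rangle$, and $m^2-(m-u_h)^2$ becomes the left side of (4). We then average over $s$ and use (4) and (5). Since $q_t(h)/q_{t+1}(h)=\sum_gq_t(g)e^{\ell_g-\ell_h}$, we obtain
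$$\mathbb E_\theta\Big[\frac1{q_{t+1}(h)}\ \Big|\ \text{past}\Big]\le\frac1{q_t(h)}\exp\Big(\frac\eta T-\frac{\eta r}2\big(1-v_t(z_h)\big)\Big).$$

The votes $v_t$ are determined by the past, and $q_{T+1}(h)\le1$. Iterating therefore gives
$$\mathbb E_\theta\exp\Big(\frac{\eta r}2\sum_{t\le T}\big(1-v_t(z_h)\big)\Big)\le\frac{e^\eta}{q_1(h)}.$$
If $\hat z_T\ne z_h$, the sum is at least $T/2$. Markov's inequality finishes the proof. $\blacksquare$

**Step 4: Choice of the response rule.** We may assume that the $z_h$ are not all equal and that $V<\infty$. Given $\mu$, let $(z(\mu),\lambda(\mu))$ maximize
$$\min_{h:\,z_h\ne z}\ \min_{\theta\in C_h}\frac{\|\theta-\mu\|_\lambda^2}{\log(1/\delta_h)}\tag{6}$$
over answers $z$ and designs $\lambda$, up to an additive error $1/T$. The maximum is at least $1/V$. So if $T\ge321V$, the value obtained is at least $320/T$.

Let $\theta_h(\mu)$ be a closest point to $\mu$ in $C_h$ for the seminorm $\|\cdot\|_{\lambda(\mu)}$. These choices can be made measurably, as they optimize continuous functions over compact sets. By convexity, every $\theta\in C_h$ satisfies
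$$\|\theta-\mu\|_{\lambda(\mu)}^2-\|\theta-\theta_h(\mu)\|_{\lambda(\mu)}^2\ge\|\theta_h(\mu)-\mu\|_{\lambda(\mu)}^2 .$$
Hence (4) holds with $r=320\log(1/\delta_h)/T$. Take $q_1(h)\propto\delta_h$, so that $q_1(h)\ge8\delta_h$. Proposition 6 bounds the error on $C_h$ by $2\delta_h^2/(8\delta_h)\le\delta_h$.

For fixed $z$, the function (6) is a minimum of linear functions of $\lambda$ with coefficients in $[0,2]$. Projected supergradient ascent reaches accuracy $1/T$ in $O(nT^2)$ iterations. For polytopes, each iteration solves one convex quadratic program for each $h$. This proves the second statement. $\blacksquare$

### 5.2 Proof of Theorem 1

**Step 1: Two geometric facts.**

**Lemma 7.** *Let $\mu\in B$ and $a>0$.*

1. *For each $z\ne z_\mu$, some design separates from $\mu$ all $\theta\in\Theta$ with $z_\theta=z$. Moreover, $\kappa(a)\le\min(K-1,d)$.*
2. *Some design $\lambda$ satisfies $\|\theta-\mu\|_\lambda^2\ge1/(9a)$ for all $\theta\in\Theta$ with $\rho(\theta)\le a$ and $z_\theta\ne z_\mu$. Moreover, $\kappa(2a)\le\kappa(a)+18$.*

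*Proof.* For the first part, let $y=z-z_\mu$, so that $\langle y,\mu\rangle\le0$. Suppose that $z_\theta=z$, and that an allocation $\lambda$ has $|y|_\lambda\le|y|_{\lambda_\theta}$. By (1),
$$|y|_\lambda\le\sqrt{\rho(\theta)}\,\langle y,\theta-\mu\rangle\le\sqrt{\rho(\theta)}\,|y|_\lambda\,\|\theta-\mu\|_\lambda ,$$
so $\lambda$ separates $\theta$ from $\mu$. This applies to the design minimizing $|y|_\lambda$. Summing these designs over $z$ gives $\kappa(a)\le K-1$.

By Kiefer and Wolfowitz (1960), some design $\lambda_G$ has $|x|_{\lambda_G}^2\le d$ for all $x\in\mathcal X$. Then $A_{\lambda_\theta}\preceq dA_{\lambda_G}$ for all $\theta$. The same argument thus applies to $d\lambda_G$ for all $z$ at once, and $\kappa(a)\le d$.

For the second part, put $\Delta(z)=\langle z_\mu-z,\mu\rangle\ge0$ and $\gamma=2/(3\sqrt a)$. Let $\lambda$ be a design minimizing
$$\Phi(\lambda)=\max_{z\in\mathcal Z}\big(\gamma|z-z_\mu|_\lambda-\Delta(z)\big),$$
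and let $\phi\in[0,\infty)$ be the minimum. Suppose that $\rho(\theta)\le a$, that $z_\theta\ne z_\mu$, and that $\|\theta-\mu\|_\lambda=\epsilon\gamma$ with $\epsilon<1/2$. Then for all $z$,
$$|\langle z_\mu-z,\theta\rangle-\Delta(z)|\le\epsilon\big(\phi+\Delta(z)\big).$$
Taking $z=z_\theta$ gives $0<\langle z_\theta-z_\mu,\theta\rangle\le\epsilon\phi$, so $\phi>0$. For every $z$ we then get $\langle z_\theta-z,\theta\rangle\le\frac32\Delta(z)+2\epsilon\phi$. By the triangle inequality and (1),
$$\gamma|z-z_\mu|_{\lambda_\theta}\le\frac23\big(\langle z_\theta-z,\theta\rangle+\langle z_\theta-z_\mu,\theta\rangle\big)\le\Delta(z)+2\epsilon\phi .$$
Thus $\Phi(\lambda_\theta)\le2\epsilon\phi<\phi$, a contradiction. Hence $\|\theta-\mu\|_\lambda^2\ge\gamma^2/4=1/(9a)$.

Finally, take the design obtained for $2a$ and multiply it by 18. It separates from $\mu$ all $\theta$ with $a<\rho(\theta)\le2a$ and $z_\theta\neq z_\mu$. This gives the last claim. $\blacksquare$

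**Step 2: The lower bound.** Let a strategy satisfy (2) with $c\ge1$, and put $a_0=T/(6c\log K)$. Fix $\mu\in B$, and take $z$ and $\nu$ from Lemma 5. If $\rho(\theta)\le a_0$ and $z_\theta\ne z$, then
$$\|\theta-\mu\|_\nu^2\ge\frac T{c\rho(\theta)}-\log(4K)\ge\frac T{2c\rho(\theta)},$$
because $\log(4K)\le3\log K$. So $2c\nu/T$ separates all these $\theta$ from $\mu$. If $z\ne z_\mu$, one more unit of mass handles the problems with $z_\theta=z$, by Lemma 7(1).

We have shown that $\kappa(a_0)\le2c+1$. By Lemma 7(2),
$$\bar\kappa=1+\kappa(6ca_0)\le2c+2+18\log_2(12c)\le70c .$$

**Step 3: An efficient response rule.** Put $a=T/\log K$. Lemma 7(1) gives $\bar\kappa\le K$. The claimed upper bound is at least one when $\rho(\theta)>a/8$, so we may assume that $a\ge8$.

Let $a_j=2^{-j}a$. Let $\mathcal H$ consist of the pairs $h=(z,j)$ with $z\in\mathcal Z$, $j\ge3$ and $a_j\ge1$. We set $z_h=z$ and $q_1(h)\propto2^{-j}$, so that $q_1(h)\ge2^{2-j}/K$. The pair $h$ stands for the problems with $z_\theta=z$ and $\rho(\theta)\le a_j$. We describe this set by a penalty, so that the rule needs only approximate solutions of Lipschitz problems.

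Let $\mathcal D$ be the set of designs with all weights at least $1/(2n)$. On $B\times\mathcal D$, define the convex function
$$\psi_h(\theta',\nu)=\max\Big\{0,\ \max_y\Big(\frac{|y|_\nu}{\sqrt{2a_j}}-\langle y,\theta'\rangle\Big)\Big\},$$
where $y$ ranges over the unit vectors $(z-z')/\|z-z'\|_2$ with $z'\ne z$. It has two properties.

- **(a)** If $\theta\in\Theta$, $z_\theta=z$ and $\rho(\theta)\le a_j$, then $\psi_h(\theta,\nu)=0$ for some $\nu\in\mathcal D$. By (1), the average of $\lambda_\theta$ and the uniform design works.
- **(b)** If $\sqrt{an}\,\psi_h(\theta',\nu)\le1$, then $\theta'\in\Theta$, $z_{\theta'}=z$ and $\rho(\theta')\le8a_j\le a$. Indeed, (3) gives $|y|_\nu\ge n^{-1/2}$. Hence $\langle y,\theta'\rangle\ge|y|_\nu\big((2a_j)^{-1/2}-a^{-1/2}\big)\ge|y|_\nu(8a_j)^{-1/2}$ for every $y$.

Given $\mu$, we set $z(\mu)=z_\mu$. For $z_h=z_\mu$ we set $\theta_h(\mu)=\mu$, and (4) holds at this $\mu$. For the other $h=(z,j)$, let
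$$W_h(\lambda)=\min_{(\theta',\nu)\in B\times\mathcal D}\Big(\|\theta'-\mu\|_\lambda^2+\sqrt{an}\,\psi_h(\theta',\nu)\Big).\tag{7}$$
By (b), either $W_h(\lambda)\ge1$, or the minimizer $\theta'$ has $z_{\theta'}\ne z_\mu$ and $\rho(\theta')\le8a_j\le a$. The definition of $\bar\kappa$ provides one design for which $\rho(\theta')\|\theta'-\mu\|_\lambda^2\ge1/\bar\kappa$ for all such $\theta'$. Therefore
$$\max_{\lambda\text{ design}}\ \min_{h=(z,j):\,z\ne z_\mu}a_jW_h(\lambda)\ge\frac1{8\bar\kappa}.\tag{8}$$

Let $\lambda=\lambda(\mu)$ solve the maximization in (8) within $1/(32K)$. Let $\theta_h(\mu)$ come from a solution of (7) within $\epsilon=(128Ka)^{-2}$. Neither choice uses $\bar\kappa$.

To check (4), let $\theta^\circ$ come from an exact minimizer of (7). Since the penalty is convex, the objective at any $(\theta',\nu)$ is at least $W_h(\lambda)+\|\theta'-\theta^\circ\|_\lambda^2$. This gives $\|\theta_h(\mu)-\theta^\circ\|_\lambda\le\sqrt\epsilon$. For $\theta$ as in (a), it also gives
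$$\|\theta-\mu\|_\lambda^2\ge W_h(\lambda)+\|\theta-\theta^\circ\|_\lambda^2 .$$
Distances in $B$ are at most 2 in this seminorm. Using $\bar\kappa\le K$, we conclude that
$$\|\theta-\mu\|_\lambda^2-\|\theta-\theta_h(\mu)\|_\lambda^2\ge W_h(\lambda)-4\sqrt\epsilon\ge\frac1{a_j}\Big(\frac1{8\bar\kappa}-\frac1{16K}\Big)\ge\frac1{16\bar\kappa a_j}.\tag{9}$$

It remains to bound the running time. On $\mathcal D$ we have $A_\nu\succeq I/2$, so for a unit vector $y$,
$$\Big|\frac{\partial|y|_\nu}{\partial\nu_x}\Big|\le\frac12|x|_\nu^2\,|y|_\nu\le\sqrt2\,n .$$
The objective in (7) is thus convex, with a polynomial Lipschitz constant, on a polytope of diameter at most 3. The projected subgradient method reaches accuracy $\epsilon$ in polynomially many steps.

The objective in (8) is a minimum of affine functions of $\lambda$ with slopes in $[0,4a]$. The approximate solutions of (7) provide one of these affine functions that is within $a\epsilon$ of the minimum at the current $\lambda$. Projected ascent along their slopes, with averaging of the iterates, therefore reaches accuracy $1/(32K)$ in polynomially many steps. Since $|\mathcal H|=O(K\log T)$ and the rule is called $TL$ times, the strategy is efficient.

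**Step 4: Conclusion.** Let $\rho(\theta)\le a/8$. Choose $j$ with $\rho(\theta)\le a_j<2\rho(\theta)$, and put $s=2^j/\bar\kappa$. Proposition 6 and (9), applied to $h=(z_\theta,j)$, give
$$\mathbb P_\theta(\hat z_T\ne z_\theta)\le\frac{K2^j}2\,K^{-s/2560}\le\frac s2\,K^{2-s/2560}.$$
Also $T/(\bar\kappa\rho(\theta))\le2s\log K$. So it is enough to bound the error by $K^{1-2s/10^5}$.

For $s\le5\cdot10^4$, this quantity is at least one. For larger $s$, the bound follows from $s/2\le K^{\log_2s-1}$ and $\log_2s\le s(1/2560-2/10^5)$. $\blacksquare$

## 6. A parametrization by graphs

We now build arm sets whose price is governed by the independence number $\alpha$ of a graph $G$ on $\{1,\dots,N\}$. Each vertex gives an alternative at its own scale of complexity. Each edge prevents its two endpoints from being the leading candidates together.

Let $d\ge N+2$, and let $e_0,\dots,e_{d-1}$ be the canonical basis of $\mathbb R^d$. Put $\omega_i=4^{i-N-1}$, and number the edges $\ell=1,2,\dots$. The set $\mathcal X=\mathcal Z$ consists of:

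- the vectors $e_1,\dots,e_{d-1}$;
- the vectors $z_0=e_0$ and $z_i=e_0+\omega_ie_i$ for $1\le i\le N$;
- for the $\ell$-th edge $\{i,j\}$, the two vectors $b_\ell^\pm=\frac12(z_i+z_j)\pm\ell N^{-2}e_{d-1}$.

Note that $\ell N^{-2}\le1/2$. Every arm has coordinates in $[-1,1]$, has Euclidean norm at most 2, and satisfies $\sum_{i=1}^Nx_i^2\le1$.

**Proposition 8.** *For this arm set and every $a\ge5d\,2^{12N}$,*
$$\frac\alpha8\le\kappa(a)\le16\,(\alpha+4+3\log_2d).$$

### 6.1 Proof of Proposition 8

**Step 1: One alternative for each vertex of an independent set.** Let $I$ be a maximum independent set. Put $M=16^{N+2}$ and $s_i=(dM)^{-1/2}16^{i-N}$. Define $\mu$ by
$$\mu_0=\tfrac12,\qquad\mu_i=-\tfrac14s_i\ \ (i\in I),\qquad\mu_j=-\tfrac12\ \ (j\in\{1,\dots,N\}\setminus I),$$
with all other coordinates zero. For $i\in I$, let $\theta^i$ be $\mu$ with its $i$-th coordinate replaced by $s_i$. All these vectors lie in $\Theta$, with $z_\mu=z_0$ and $z_{\theta^i}=z_i$.

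We claim that $\rho(\theta^i)\le5s_i^{-2}$. Consider the allocation $w$ that gives weight $M+2s_i^{-2}4^{-|k-i|}$ to each basis vector $e_k$. We check that $|z_i-x|_w$ is at most the gap $\langle z_i-x,\theta^i\rangle$ for every arm $x\neq z_i$.

- Let $x=z_j$ with $j\in I\cup\{0\}$ and $j<i$. The gap is at least $\omega_is_i$. With the convention $\omega_0=0$,
$$|z_i-z_j|_w^2\le\tfrac12s_i^2\big(\omega_i^2+4^{i-j}\omega_j^2\big)\le\omega_i^2s_i^2.$$
- Let $x=z_j$ with $j\in I$ and $j>i$. The gap is $\omega_is_i+\omega_js_j/4$, and
$$|z_i-z_j|_w^2\le\tfrac12s_i^2\big(\omega_i^2+4^{j-i}\omega_j^2\big)\le\omega_i^2s_i^2+\omega_j^2s_j^2/16.$$
- Every other arm has gap at least $\omega_1/4$. For $e_k$ with $k\ge1$, the gap is at least $1/4$. For $z_j$ with $j\notin I\cup\{0\}$, it is at least $\omega_j/2$. For $b_\ell^\pm$, it is the average of the gaps of the two endpoints, one of which lies outside $I$. In all these cases $|z_i-x|_w\le4/\sqrt M=\omega_1/4$.

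Hence $\rho(\theta^i)\le\|w\|_1\le dM+\frac{10}3s_i^{-2}\le5s_i^{-2}$. This is at most $5s_1^{-2}=5d\,2^{12N}\le a$.

**Step 2: The lower bound.** If $\lambda$ separates $\theta^i$ from $\mu$, then
$$1\le5s_i^{-2}\Big(\frac{5s_i}4\Big)^2\sum_x\lambda_xx_i^2\le8\sum_x\lambda_xx_i^2 .$$
Summing over $i\in I$ gives $\alpha\le8\|\lambda\|_1$.

**Step 3: One design for each scale.** This step is a noiseless form of the halving argument of Katz-Samuels et al. (2020). Fix any $\mu\in B$. For $S\subseteq\mathcal Z$ and $z\ne z_\mu$, put
$$D(S)=\min_{\lambda\text{ design}}\ \max_{z',z''\in S}|z'-z''|_\lambda,\qquad S(z)=\{z'\in\mathcal Z:\langle z',\mu\rangle\ge\langle z,\mu\rangle\}.$$
The sets $S(z)$ are nested, and each has at least two elements. Suppose that the numbers $D(S(z))$ meet $J$ of the intervals $(2^{k-1},2^k]$. For each such interval, take the largest corresponding set $S'$ and a design $\lambda'$ attaining $D(S')$.

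Let $\theta\in\Theta$ with $z_\theta\ne z_\mu$, and let $S=S(z_\theta)$. Then $S\subseteq S'$ and $D(S')\le2D(S)$ for one of the chosen sets. For $z\in S$ we have $\langle z_\theta-z,\mu\rangle\le0$. So (1) and the triangle inequality give
$$D(S)\le2\sqrt{\rho(\theta)}\,\max_{z\in S}\langle z_\theta-z,\theta-\mu\rangle\le4\sqrt{\rho(\theta)}\,D(S)\,\|\theta-\mu\|_{\lambda'}.$$
Thus $16\lambda'$ separates $\theta$ from $\mu$, and a total mass of $16J$ is enough.

**Step 4: Counting the scales.** Suppose first that $S(z)\subseteq\{z_0,\dots,z_N\}$. It cannot contain both endpoints $z_i,z_j$ of an edge. Indeed, $b_\ell^++b_\ell^-=z_i+z_j$, so it would then contain one of the $b_\ell^\pm$. It therefore has between 2 and $\alpha+1$ elements. By nesting, there are at most $\alpha$ such sets.

Every other $S(z)$ contains two arms at distance at least $N^{-2}$ in the supremum norm. For every design, $\|e_k\|_\lambda\le1$ for all $k$, and hence $|y|_\lambda\ge\|y\|_\infty$. So $D(S(z))\ge N^{-2}$. The uniform design on the basis gives $D(S(z))\le4\sqrt d$. These values meet at most $2+\log_2(4\sqrt d\,N^2)\le4+3\log_2d$ intervals. Therefore $J\le\alpha+4+3\log_2d$. $\blacksquare$

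### 6.2 Proof of Corollary 2

Let $\mathcal X=\mathcal Z$, $\theta\in\Theta$ and $\lambda=\lambda_\theta$. The range of $A_\lambda$ contains some arm and all the differences $z_\theta-x$, so $A_\lambda$ is invertible. The point $\bar x=\sum_x\lambda_xx$ has $|\bar x|_\lambda\le1$ by Jensen's inequality. Since all gaps are at most 2,
$$4\rho(\theta)\ge\sum_x\lambda_x|x-z_\theta|_\lambda^2\ge\sum_x\lambda_x|x-\bar x|_\lambda^2=d-|\bar x|_\lambda^2\ge d-1 .$$
Hence $\kappa(d/16)=0$. Lemma 7 then gives $\kappa(a)=O(\min\{d,\log(2+a/d)\})$. As $K\ge d$, Theorem 1 yields the upper bound.

For the lower bound, take a graph without edges, so that $K\le2d$ and $\alpha=N$. Choose the largest $N\le d-2$ with $5d\,2^{12N}\le T/(2\log d)$, and apply Proposition 8 and Theorem 1. If there is no such $N\ge1$, the claim follows from $\pi_T\ge1$. $\blacksquare$

### 6.3 Proof of Theorem 3

We use the following theorem of Håstad (1999) and Zuckerman (2007). For every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish graphs on $N$ vertices with $\alpha\le N^{\epsilon}$ from those with $\alpha\ge N^{1-\epsilon}$. We apply it with $\epsilon=\varepsilon/3$.

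**The price.** Take the arm set above with $d=N+2$, and let $T=5dK2^{12N}$. This input has polynomial length. By Proposition 8 and Theorem 1, $\pi_T=\Omega(\alpha)$ and $\pi_T=O(\alpha+\log N)$. The values of $\pi_T$ in the two cases thus differ by a factor $\Omega(N^{1-2\varepsilon/3})$, which exceeds $d^{1-\varepsilon}$ for large $N$.

**The minimax budget.** Let $d=N\ge3$, $\Delta=1/N$ and $\delta=1/(8K)$. The arms are now the basis vectors $e_1,\dots,e_N$ of $\mathbb R^N$, together with
$$\Big(1-\frac2N\Big)e_k+\frac{e_i+e_j}N\qquad\text{for every vertex }k\text{ and every edge }\{i,j\}.$$
Then $B=[-1,1]^N$, and a unique best arm is always some $e_k$. Write $\Delta_i=\theta_k-\theta_i$. The arm $e_k$ exceeds all others by at least $\Delta$ exactly when
$$\Delta_i\ge1/N\ \text{ for all }i\ne k,\qquad\Delta_i+\Delta_j\ge1\ \text{ for all edges }\{i,j\}.$$
These conditions define polytopes $C_k\subseteq B$. Let $V$ be the value of the specification formed by the nonempty ones, with answers $e_k$ and tolerance $\delta$.

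For $\theta\in C_k$, the vertices with $\Delta_i<1/2$ form an independent set containing $k$. Give weight $2N^2$ to $e_k$, and weight $2\Delta_i^{-2}$ to each other $e_i$. This allocation $w$ satisfies $|e_k-e_i|_w\le\Delta_i$. By the triangle inequality, the corresponding bound also holds for convex combinations of the $e_i$. Hence $\rho(\theta)\le2\alpha N^2+8N\le5\alpha N^2$, and Lemma 7(2) gives
$$V\le45\,\alpha N^2\log(1/\delta).$$

Conversely, let $I$ be a maximum independent set and let $k\in I$. Define $\mu$ to be $1/N$ at $k$, zero on the rest of $I$, and $-1$ outside $I$. Then $\mu\in C_k$, so only the answer $z=e_k$ gives a finite value at $\mu$ in the definition of $V$. For $i\in I\setminus\{k\}$, we have $\mu+2e_i/N\in C_i$. A feasible allocation must therefore satisfy $4N^{-2}\sum_x\lambda_xx_i^2\ge\log(1/\delta)$. Summing over $i$ and using $\|x\|_2\le1$ gives
$$V\ge\tfrac14(\alpha-1)N^2\log(1/\delta).$$

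By Theorem 4, $T^*(\Delta,\delta)$ is of order $\alpha N^2\log(8K)$ when $\alpha\ge2$, and is at most of this order when $\alpha=1$. It is polynomial in $d$, and its values in the two cases again differ by a factor $\Omega(N^{1-2\varepsilon/3})$. $\blacksquare$

## Conclusion

For every linear bandit and every budget, the price of a fixed budget is $1+\kappa(T/\log K)$ up to universal constants, and one efficient strategy attains it. The strategy solves a convex problem at each reference point $\mu$ that it visits. Evaluating the price requires the worst reference point, and this is as hard as approximating the independence number of a graph.

Our constants are large and we have not tried to optimize them. Our characterizations also allow a prefactor polynomial in $K$, or assume tolerances with a bounded sum. They do not determine the optimal budget at constant confidence.
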